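# Sharp growth conditions on the Lipschitz constant for the existence of optimal pairs on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Zhang obtained optimal pairs on complete Riemannian manifolds under a Cesari-type property, for dynamics that are globally Lipschitz with respect to parallel translation. We determine how far this Lipschitz bound can be relaxed. Replace the Lipschitz constant by a positive continuous function $\omega$ of the state, let the manifold be connected but possibly incomplete, and keep the other hypotheses, with a compact endpoint set. We prove that all such problems with an admissible pair have an optimal pair if and only if a Finsler metric built from $\omega$ and the holonomy of loops is complete. When $\omega$ depends only on the distance $r$ to the origin, this becomes an explicit integral test for complete rotationally symmetric metrics on $\mathbb R^n$, and for Hadamard manifolds of pinched negative curvature and dimension at least three. The test depends on the dimension: $\omega=1+r^2\sin^2r$ passes it on the hyperbolic space $\mathbb H^n$ for $n\ge3$, and fails it on $\mathbb H^2$.

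## 1. Introduction

Let $(M,g)$ be a connected Riemannian manifold of dimension $n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$ on its tangent spaces. Completeness is assumed only where we say so. The data of a control system on $M$ are a time $T>0$, a metric space $U$, a map $f$ on $[0,T]\times M\times U$ with $f(t,x,u)\in T_xM$, control sets $\Gamma(t,x)\subseteq U$, and sets $Q\subseteq M$ and $S\subseteq M\times M$. The system and its constraints read

$$\dot y(t)=f(t,y(t),u(t)),\qquad u(t)\in\Gamma(t,y(t))\qquad\text{for a.e. }t\in[0,T],\tag{1.1}$$

$$y(t)\in Q\quad\text{for all }t\in(0,T),\qquad (y(0),y(T))\in S.\tag{1.2}$$

Two real functions $f^0$ and $h$ define the cost

$$J(u(\cdot),y(\cdot))=\int_0^Tf^0(t,y(t),u(t))\,dt+h(y(0),y(T)).$$

The set $\mathcal P_{ad}$ of *admissible pairs* consists of the measurable $u(\cdot)$ and absolutely continuous $y(\cdot)$ that satisfy (1.1)–(1.2) and have an integrable running cost. We study the following problem.

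**(P)** Minimize $J$ over $\mathcal P_{ad}$.

A minimizer is called an *optimal pair*.

Existence theory for this problem goes back to Filippov [9] and Cesari; see [3, 5] for Euclidean spaces and [1, Chapter 10] for Filippov's theorem on manifolds. Deng and Zhang [8] formulated Cesari's convexity property through parallel translation and proved existence on every complete $M$, without requiring $Q$ to be compact. Their compactness comes from two hypotheses on the fields $f(t,\cdot,u)$: a common global Lipschitz constant, and a common bound at one point. The recent Euclidean theorem of Coron, Deng and Zhang [6] replaces convexity by a Palais–Smale condition and retains both hypotheses.

There are two reasons to expect that these hypotheses can be weakened. First, trajectories may stay bounded even when the dynamics grow faster than linearly, as in Wintner's criterion [16]; see [14] for criteria on manifolds. Second, on a curved space a bound on the derivative of a vector field also restricts its size. An argument of Petrunin, written out in [7, Appendix H], uses translation around a loop to show that a function on hyperbolic space with a Lipschitz gradient has a bounded gradient. Both observations lead only to sufficient conditions.

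Our purpose is to find the exact limit. We replace the Lipschitz constant by an arbitrary positive continuous function $\omega$ on $M$, and ask for which $(M,g,\omega)$ the theorem of [8] remains true. The contributions are as follows.

1. Theorem 2.1 gives a necessary and sufficient condition, valid for every connected $M$ and every such $\omega$. When it fails, we construct a problem with one bounded scalar control and no optimal pair. The theorem also says exactly when the bound at one point can be deleted.
2. Theorem 2.2 evaluates the condition for radial $\omega$ and every complete, non-Euclidean, rotationally symmetric metric on $\mathbb R^n$. It needs no sign of the curvature and no monotonicity of $\omega$.
3. Theorem 2.3 treats radial $\omega$ on Hadamard manifolds of dimension at least three, without symmetry. Its key estimate uses only derivatives tangent to a single geodesic sphere. The theorem is false in dimension two.

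The criteria concern the whole class of problems with a given $\omega$; a particular problem may be solvable when they fail. The Cesari-type property is kept throughout.

Section 2 contains the statements and three examples. The proofs are in Section 3.

## 2. Statement of the main results

### 2.1. Notations and main assumptions

We write $\rho$ for the Riemannian distance and $\nabla$ for the Levi-Civita connection. A *path* is a piecewise $C^1$ curve on a compact interval. Parallel translation along a path $\gamma$ is denoted by $L_\gamma$, and along the short geodesic from $y$ to a nearby point $x$ by $L_{yx}$.

Fix $x_0\in M$ and a continuous function $\omega:M\to(0,\infty)$. Put

$$|\gamma|_\omega=\int\omega(\gamma(t))\,|\dot\gamma(t)|\,dt,\qquad \rho_\omega(x,y)=\inf\{|\gamma|_\omega:\gamma\text{ is a path from }x\text{ to }y\}.$$

A vector field $X$ is *$\omega$-Lipschitz* if

$$|L_\gamma X(x)-X(y)|\le|\gamma|_\omega\quad\text{for all }x,y\text{ and all paths }\gamma\text{ from }x\text{ to }y.\tag{2.1}$$

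Equivalently, $X$ is locally Lipschitz and the operator norm $|\nabla X|$ is at most $\omega$ almost everywhere. For constant $\omega$ this is the Lipschitz condition of [8]. Let $\mathcal F$ be the set of $\omega$-Lipschitz fields with $|X(x_0)|\le1$. Finally, set

$$\mathcal E(t,x)=\{(z,f(t,x,u)):u\in\Gamma(t,x),\ z\ge f^0(t,x,u)\}\subseteq\mathbb R\times T_xM.$$

Parallel translation acts on the second component of this set.

We use the following assumptions.

**(A1)** The metric space $U$ is complete and separable.

**(A2$_\omega$)** The map $f$ is measurable, and continuous in $(x,u)$ for a.e. $t$. There is $\ell\in L^1(0,T)$ with $\ell\ge1$ such that, for a.e. $t$ and all $u\in U$,

$$f(t,\cdot,u)/\ell(t)\ \text{ is }\omega\text{-Lipschitz},\tag{2.2}$$

$$|f(t,x_0,u)|\le\ell(t).\tag{2.3}$$

**(A3)** The functions $f^0$ and $h$ are bounded below, $h$ is lower semicontinuous, and $f^0$ is Borel and lower semicontinuous in $(x,u)$.

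**(A4)** The map $\Gamma$ has closed values, is measurable in $t$, and for a.e. $t$ is both upper and lower semicontinuous in $x$.

**(A5)** The set $Q$ is closed and $S$ is compact.

**(A6)** For a.e. $t$ and every $x\in Q$, with $\delta$ ranging over small positive numbers,

$$\bigcap_{\delta}\operatorname{cl}\operatorname{co}\bigcup_{\rho(y,x)<\delta}L_{yx}\mathcal E(t,y)=\mathcal E(t,x).$$

On a complete manifold these are the assumptions of [8], except for (A2$_\omega$). The assumption (A2) of [8] requires the same measurability and continuity, that $f(t,\cdot,u)$ be $K$-Lipschitz for a constant $K$, and that (2.3) hold with $\ell\in L^p(0,T)$ for some $p>1$. We shall use the following result.

**Theorem A** ([8, Theorem 2.1]). *If $M$ is complete, (A1), (A2) and (A3)–(A6) hold, and $\mathcal P_{ad}\ne\emptyset$, then (P) has an optimal pair.*

(In Step 4 of the proof in [8], the control has to be selected so that the cost inequality holds together with the state equation. The pairs $(t,u)$ that qualify form a measurable set with a.e. nonempty sections, so the von Neumann–Aumann selection theorem provides such a control.)

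We characterize two properties of $(M,g,\omega)$.

**(E)** Every problem (P) on $M$ that satisfies (A1), (A2$_\omega$), (A3)–(A6) and $\mathcal P_{ad}\neq\emptyset$ has an optimal pair.

**(E$^+$)** The same is true when (2.3) is deleted from (A2$_\omega$).

### 2.2. Main results

For $v\in T_xM$ define

$$N(v)=\sup_\gamma\frac{|L_\gamma v-v|}{|\gamma|_\omega},\qquad F(v)=\max\Big\{N(v),\ \frac{|v|}{1+\rho_\omega(x_0,x)}\Big\},\tag{2.4}$$

where $\gamma$ runs over the nonconstant loops at $x$. Let $d_F(x,y)$ be the infimum of $\int F(\dot\gamma)\,dt$ over absolutely continuous curves from $x$ to $y$. Lemma 3.1 shows that $d_F$ is a metric inducing the topology of $M$. The idea of measuring holonomy against the length of loops appears in Solórzano's work [15].

**Theorem 2.1.** *Let $(M,g)$ be a connected Riemannian manifold and let $\omega:M\to(0,\infty)$ be continuous.*

*(i) Property (E) holds if and only if $(M,d_F)$ is complete. If it is incomplete, then (E) fails for a problem with $U=\Gamma=[0,1]$, $f$ linear in $u$, $\ell=1$, $Q=M$, $S=\{(x_0,x_0)\}$, $h=0$, and $f^0$ independent of $u$.*

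*(ii) Property (E$^+$) holds if and only if $(M,d_F)$ is complete and $M$ has no nonzero parallel vector field.*

The necessity in (i) rests on the next proposition. Up to a factor $\sqrt n$, it says that the quantities in (2.4) are the only restrictions on the value of a field in $\mathcal F$.

**Proposition 2.1.** *For every $x\in M$,*

$$\{v\in T_xM:F(v)\le n^{-1/2}\}\subseteq\{X(x):X\in\mathcal F\}\subseteq\{v\in T_xM:F(v)\le1\}.$$

**Remark 2.1.** If $M$ is complete and $\omega$ is constant, the second term in $F$ already makes $d_F$ complete. This is the case covered by Theorem A. On Euclidean space $N=0$, and for $\omega=\omega(|x-x_0|)$ property (E) is equivalent to the Wintner-type condition

$$\int_1^\infty\frac{dr}{\int_0^r\omega(s)\,ds}=\infty.\tag{2.5}$$

We next compute the criterion in curved spaces. Let $n\ge2$. By a *profile* we mean a function $\psi$ on $[0,\infty)$, positive for $r>0$ and different from $\psi(r)\equiv r$, such that

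$$g_\psi=dr^2+\psi(r)^2g_{\mathbb S^{n-1}}$$

is a smooth metric on $\mathbb R^n$. In particular $\psi(0)=0$ and $\psi'(0)=1$. For a positive continuous function $\omega$ on $[0,\infty)$ and $m\in\mathbb Z$, put

$$\Omega_m(r)=\inf_{s>0}\Big\{\frac{\omega(s)\psi(s)}{|\psi'(s)-m|}+\Big|\int_s^r\omega\Big|\Big\},\tag{2.6}$$

where a quotient with zero denominator is $+\infty$. Define

$$\Omega=\sup_{m\in\mathcal Z_n}\Omega_m,\qquad \mathcal Z_2=\mathbb Z,\qquad \mathcal Z_n=\{-1,0,1\}\quad(n\ge3).$$

**Theorem 2.2.** *Let $n\ge2$, let $M=(\mathbb R^n,g_\psi)$ for a profile $\psi$, let $x_0$ be the origin, and let $\omega=\omega(r)$. At every point $x$ of radius $r>0$,*

$$\Omega(r)\le\sup\{\langle X(x),\partial_r\rangle:X\text{ is }\omega\text{-Lipschitz}\}\le15\,\Omega(r).\tag{2.7}$$

*Each of (E) and (E$^+$) is equivalent to $\int_1^\infty dr/\Omega(r)=\infty$.*

Recall that a Hadamard manifold is complete and simply connected, with nonpositive sectional curvature. For $\psi=\sinh$, the function $\Omega_1$ is

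$$\omega_*(r)=\inf_{s>0}\Big\{\omega(s)\coth\frac s2+\Big|\int_s^r\omega\Big|\Big\}.$$

**Theorem 2.3.** *Let $M$ be a Hadamard manifold of dimension $n\ge3$, let $r=\rho(x_0,\cdot)$, and let $\omega=\omega(r)$.*

*(i) Suppose that every plane containing $\nabla r$ has sectional curvature at most $-\psi''(r)/\psi(r)$, where $\psi$ is a convex profile. If $\int_1^\infty dr/\Omega_1(r)=\infty$, then (E$^+$) holds. In particular, (E$^+$) holds if the sectional curvature is at most $-1$ and $\int_1^\infty dr/\omega(r)=\infty$.*

*(ii) If the sectional curvature lies in $[-b^2,-1]$ for some $b\ge1$, then each of (E) and (E$^+$) is equivalent to $\int_1^\infty dr/\omega_*(r)=\infty$.*

In the examples, $c$ and $C$ are positive constants whose values may change.

**Example 2.1.** Let $M=\mathbb H^n$, so that $\psi=\sinh$. The space $\mathbb H^3$ is the state space of [8, Example 2.1].

(a) Suppose that $\omega$ is nondecreasing and $r\ge1$. Separating the cases $s\ge r-1$ and $s<r-1$ in (2.6) gives $\Omega_1(r)\ge\omega(r-1)$. For any $m$, one of $s=r$ and $s=r+1$ satisfies $|\cosh s-m|\ge\frac12\sinh r\ge c\sinh s$. Hence $\Omega(r)\le C\omega(r+1)$. So for every $n\ge2$, both (E) and (E$^+$) are equivalent to $\int_1^\infty dr/\omega=\infty$.

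For $\alpha\ge0$, the bound $(1+r)\log^\alpha(e+r)$ is therefore permitted on $\mathbb H^n$ exactly when $\alpha\le1$. On Euclidean space, (2.5) permits $\log^\alpha(e+r)$ exactly when $\alpha\le1$.

(b) Let $\omega(r)=1+r^2\sin^2r$. We claim that **(E$^+$) holds for $n\ge3$, whereas (E) fails for $n=2$.**

Write $R=k\pi$ with $k\ge1$ an integer. Since $\omega\le5$ on $[R,R+1/R]$, we have $\int_1^\infty dr/\omega=\infty$. Theorem 2.3 gives the first assertion.

Now let $n=2$, and let $m$ be an integer nearest to $\cosh R$. For $s=R+\delta$ with $|\delta|\le2$,

$$\omega(s)\ge c(1+R^2\delta^2),\qquad \frac{|\cosh s-m|}{\sinh s}\le C\Big(|\delta|+\frac1R\Big).$$

The first term in (2.6) is then at least $cR(1+R|\delta|)$. Let $r=R+\xi$ with $|\xi|\le\pi/2$, and consider any $s=R+\delta>0$.

- If $|\delta|>2$, the integral term is at least $cR^2$.
- If $|\xi|/2\le|\delta|\le2$, the first term is at least $c(R+R^2|\xi|)$.
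- If $|\delta|<|\xi|/2$, the two terms are at least $cR$ and $cR^2|\xi|^3$, respectively.

Thus $\Omega(R+\xi)\ge c(R+R^2|\xi|^3)$, and

$$\int_{R-\pi/2}^{R+\pi/2}\frac{dr}{\Omega(r)}\le CR^{-4/3}.$$

The sum over $k$ converges, so (E) fails by Theorem 2.2. In particular, Theorem 2.3 does not extend to $n=2$.

(c) For $n\ge3$, any radial $\omega$ can be made to satisfy (E$^+$) by lowering it on a set of radii of arbitrarily small measure. Let $A_k=\max_{[k,k+1]}\omega$, and lower $\omega$ near each positive integer $k$ so that its value at $k$ is $\varepsilon_k$. The new function satisfies $\omega_*(r)\le3\varepsilon_k+A_k(r-k)$ on $[k,k+1]$. For small $\varepsilon_k$, this interval contributes at least $1$ to $\int dr/\omega_*$.

By (b) and (c), without monotonicity the condition $\int_1^\infty dr/\omega=\infty$ is not sufficient on $\mathbb H^2$ and not necessary on $\mathbb H^3$.

**Example 2.2.** Let $\omega$ be nondecreasing, and compare two profiles that equal $2$ and $2+\sin r$, respectively, for $r\ge r_0$.

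For the first, $\int_{r_0}^r\omega\le\Omega_0(r)\le\Omega(r)\le\Omega(r_0)+\int_{r_0}^r\omega$. The criterion is the Euclidean condition (2.5).

For the second, $\Omega_0(r)\ge\omega(r-1)$ for large $r$. For every $m$ there is $s\in[r,r+2\pi]$ with $|\cos s-m|\ge1$, so $\Omega(r)\le C\omega(r+2\pi)$. The criterion is the hyperbolic condition $\int_1^\infty dr/\omega=\infty$.

The two metrics are bi-Lipschitz equivalent and have bounded curvature, yet $\omega=1+r$ is permitted only for the second.

**Example 2.3.** Let $M=(0,\infty)\times(\mathbb R/\alpha\mathbb Z)$ with $g=dr^2+r^2d\theta^2$ and $\omega=1$. This is a flat cone of angle $\alpha>0$ without its vertex, and it is incomplete. Translation around a circle of radius $r$ gives

$$N(v)\ge\frac{2|\sin(\alpha/2)|}{\alpha}\,\frac{|v|}{r}.$$

The metric $g/r^2$ is complete, so (E$^+$) holds if $\alpha\notin2\pi\mathbb Z$. If $\alpha\in2\pi\mathbb Z$, the holonomy is trivial. Then $F(v)\le|v|$, and (E) fails. Thus Theorem A, with $S$ compact, holds on this incomplete manifold exactly when $\alpha\notin2\pi\mathbb Z$.

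## 3. Proof of the main results

We begin with the basic properties of $F$.

**Lemma 3.1.** *The function $F$ is lower semicontinuous on $TM$ and is a norm on each tangent space. Over each compact subset of $M$ it is comparable to $|\cdot|$. Consequently $d_F$ is a length metric inducing the topology of $M$. If $M$ has no nonzero parallel vector field, then $F\le CN$ on $TM$ for some constant $C$.*

*Proof.* The local lower bound is immediate from (2.4). For the upper bound, take open sets $O'\Subset O\Subset M$ such that $O$ carries an orthonormal frame with bounded connection forms. A loop in $O$ satisfies $|L_\gamma v-v|\le C|\gamma|_\omega|v|$, by the equation of parallel translation in that frame. For a loop based in $O'$ that leaves $O$, the length $|\gamma|_\omega$ is bounded below and $|L_\gamma v-v|\le2|v|$. Hence $N\le C|\cdot|$ over $O'$. As a finite supremum of seminorms, $N$ is a seminorm.

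Let $v_j\in T_{x_j}M$ converge to $v\in T_xM$, and let $\gamma$ be a nonconstant loop at $x$. Joining $\gamma$ to $x_j$ by a short geodesic gives

$$N(v_j)\ge\frac{|L_\gamma w_j-w_j|}{|\gamma|_\omega+o(1)},\qquad w_j=L_{x_jx}v_j\to v.$$

This proves lower semicontinuity.

If there is no nonzero parallel field, every unit vector at $x_0$ is moved by some loop. By compactness there are finitely many loops $\gamma_j$ at $x_0$ and $c>0$ such that $\max_j|L_{\gamma_j}w-w|\ge c|w|$ on $T_{x_0}M$. Joining these loops to $x$ gives

$$N(v)\ge\frac{c|v|}{\max_j|\gamma_j|_\omega+2\rho_\omega(x_0,x)},\qquad v\in T_xM,$$

which proves the last assertion. $\square$

The next proof applies McShane's extension formula [12] on the unit sphere bundle. It then projects onto the linear functions on each sphere, as in the theory of projection constants [11].

**Proof of Proposition 2.1.** Let $X\in\mathcal F$. Applying (2.1) to loops at $x$ gives $N(X(x))\le1$. Applying it to paths from $x_0$ gives $|X(x)|\le1+\rho_\omega(x_0,x)$. This is the second inclusion.

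For the first, let $v\in T_xM$ satisfy $F(v)\le1$. For any $y\in M$ and any unit vector $e\in T_yM$, put

$$p(e)=\inf\{\langle L_\gamma v,e\rangle+|\gamma|_\omega:\gamma\text{ is a path from }x\text{ to }y\}.$$

This function is finite and is Lipschitz on each unit sphere. If $\sigma$ is a path starting at $y$, concatenation with $\sigma$ and with its reverse gives

$$|p(L_\sigma e)-p(e)|\le|\sigma|_\omega.\tag{3.1}$$

Since $N(v)\le1$, the infimum for $y=x$ is attained by the constant path. So $p(e)=\langle v,e\rangle$ over $x$.

Let $\eta(y)=1+\rho_\omega(x_0,y)$ and $q=\max\{-\eta,\min\{\eta,p\}\}$. Along a path $\sigma$, the function $\eta$ changes by at most $|\sigma|_\omega$. Hence $q$ also satisfies (3.1). Moreover $|q|\le1$ over $x_0$, and $q(e)=\langle v,e\rangle$ over $x$ because $|v|\le\eta(x)$.

Define

$$Y(y)=n\int q(e)\,e\,de,$$

where $de$ is the rotation-invariant probability measure on the unit sphere of $T_yM$. For every unit vector $w$ we have $n\int\langle e,w\rangle^2de=1$. It follows that $Y(x)=v$. By the Cauchy–Schwarz inequality, it also follows that

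$$\Big|n\int\varphi(e)\,e\,de\Big|\le\sqrt n\,\sup|\varphi|$$

for every continuous $\varphi$. In particular $|Y(x_0)|\le\sqrt n$.

Parallel translation preserves the measures $de$. For a path $\sigma$ from $y$ to $y'$ we therefore have

$$|Y(y')-L_\sigma Y(y)|=\Big|n\int\big(q(L_\sigma e)-q(e)\big)e\,de\Big|\le\sqrt n\,|\sigma|_\omega.$$

Thus $Y/\sqrt n$ belongs to $\mathcal F$ and takes the value $v/\sqrt n$ at $x$. $\square$

**Proof of Theorem 2.1.** There are four steps.

*Step 1. Reduction to $\ell=1$.* Take $\ell$ Borel and finite everywhere, and use $s=\int_0^t\ell$ as the new time. This change and its inverse are increasing and absolutely continuous. They preserve null sets, measurability, and absolute continuity of curves. The new data are $f/\ell$, $f^0/\ell$ and $\Gamma$, evaluated at $t(s)$. The set $\mathcal E$ is multiplied by $1/\ell$, and $f^0/\ell$ is bounded below because $\ell\ge1$.

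All the assumptions are thus preserved, and admissible pairs correspond bijectively with equal costs. We may assume that $f(t,\cdot,u)\in\mathcal F$ for a.e. $t$ and all $u$.

*Step 2. Completeness implies (E).* By Proposition 2.1, each admissible trajectory satisfies $F(\dot y)\le1$ a.e. Hence $d_F(y(0),y(t))\le T$. Closed balls in a complete, locally compact length space are compact [4, Theorem 2.5.28]. Since $S$ is compact, all admissible trajectories lie in one compact set $D$.

Choose a compactly supported smooth function $\chi$ that equals $1$ near $D$. Choose also a smooth proper function $\zeta\ge0$ that vanishes near $\operatorname{supp}\chi$. The metric $g'=g+d\zeta\otimes d\zeta$ is complete and agrees with $g$ near $\operatorname{supp}\chi$.

Replace $(g,f,Q)$ by $(g',\chi f,Q\cap D)$. The admissible pairs and their costs do not change. Since

$$|\nabla(\chi f)|\le|\chi|\,\omega+|d\chi|\,(1+\rho_\omega(x_0,\cdot)),$$

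the new problem satisfies (A2). Assumption (A6) is local, so it still holds on $Q\cap D$. The other assumptions are unaffected, and Theorem A provides an optimal pair.

*Step 3. Incompleteness contradicts (E).* Take a $d_F$-Cauchy sequence with no limit. It has no convergent subsequence, so it leaves every compact set. Extract a subsequence $x_1,x_2,\dots$ with $d_F(x_k,x_{k+1})<2^{-k}$, and join $x_0,x_1,x_2,\dots$ successively by curves with summable $F$-lengths.

On each of these curves $F$ is comparable to $|\cdot|$, so we can parametrize them at constant $F$-speed. We obtain $\tau<\infty$, times $t_k\uparrow\tau$, and a locally Lipschitz curve $\gamma:[0,\tau)\to M$ such that

$$\gamma(0)=x_0,\qquad\gamma(t_k)=x_k,\qquad F(\dot\gamma)=n^{-1/2}\ \text{ a.e.}$$

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact and metrizable for locally uniform convergence. The map $(t,X)\mapsto X(\gamma(t))$ is continuous, and Proposition 2.1 gives $\dot\gamma(t)\in\{X(\gamma(t)):X\in\mathcal F\}$ a.e. Filippov's selection lemma [2, Theorem 8.2.10] therefore yields a measurable map $t\mapsto X_t\in\mathcal F$ with $X_t(\gamma(t))=\dot\gamma(t)$ a.e. After a change on a null set, this map is Borel.

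Put $T=3\tau$. Set $X_t=0$ on $[\tau,2\tau]$ and $X_t=-X_{T-t}$ on $(2\tau,T]$. Let $\phi>0$ be a continuous function on $M$ that tends to zero at infinity. Take $U,\Gamma,Q,S,h$ as in the theorem, and

$$f(t,x,u)=uX_t(x),\qquad f^0(t,x,u)=\mathbf 1_{[\tau,2\tau]}(t)\,\phi(x).$$

Then (A1), (A2$_\omega$) and (A3)–(A5) hold. The set $\mathcal E(t,x)$ is the product of a closed half-line and a segment, so it is closed and convex. For every $\varepsilon>0$, its closed $\varepsilon$-neighborhood contains $L_{yx}\mathcal E(t,y)$ for all $y$ close to $x$. This proves (A6).

Let $u_k$ be the indicator function of $[0,t_k]\cup[T-t_k,T]$. Its trajectory follows $\gamma$ to $x_k$, waits there, and returns along $\gamma$ to $x_0$. The pair is admissible and costs $\tau\phi(x_k)$, which tends to zero. Every admissible pair has positive cost, so there is no optimal pair. This proves (i).

*Step 4. Deleting the bound at $x_0$.* Suppose that $M$ has no nonzero parallel field. By Lemma 3.1 and (2.2),

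$$|f(t,x_0,u)|\le CN(f(t,x_0,u))\le C\ell(t).$$

So (2.3) holds after $\ell$ is enlarged, and (E$^+$) is equivalent to (E).

Suppose instead that $P\neq0$ is a parallel field. Choose $x_1\ne x_0$ on the integral curve of $P$ through $x_0$, and take

$$U=\Gamma=\mathbb R,\quad f=uP(x),\quad f^0=\rho(x,x_1)^2,\quad h=0,\quad Q=M,\quad S=\{(x_0,x_1)\}.$$

All the assumptions except (2.3) hold; for (A6), note that $L_{yx}(\mathbb RP(y))=\mathbb RP(x)$. Moving rapidly to $x_1$ and stopping there makes the cost arbitrarily small. Every admissible pair has positive cost, so (E$^+$) fails. $\square$

The following consequence of Proposition 2.1 serves in both remaining proofs.

**Lemma 3.2.** *Let $M$ be complete, with $r=\rho(x_0,\cdot)$ smooth away from $x_0$. Let $\Phi$ be positive and continuous on $[1,\infty)$, with $\int_1^\infty dr/\Phi=\infty$. If $|\langle X,\nabla r\rangle|\le\Phi(r)$ on $\{r\ge1\}$ for all $X\in\mathcal F$, then $d_F$ is complete.*

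*Proof.* Proposition 2.1 gives $|dr(v)|\le\sqrt n\,\Phi(r)F(v)$ over $\{r\ge1\}$. Hence the proper function $\int_1^{\max(r,1)}ds/\Phi(s)$ is Lipschitz for $d_F$. Every $d_F$-bounded set is therefore relatively compact. $\square$

**Proof of Theorem 2.2.** Fix a ray from the origin, and call the line containing it the axis. On a plane $\Pi$ through the axis, use polar coordinates $(r,\theta)$ with $\theta=0$ on the ray, and put $e_\theta=\psi^{-1}\partial_\theta$.

Consider a field $X$ invariant under the group $O(n-1)$ that fixes the axis. It is tangent to $\Pi$, and radial along the axis. Write $X=Z_1\partial_r+Z_2e_\theta$ on $\Pi$, and $Z=Z_1+iZ_2$. The warped product formulas give

$$\nabla_{\partial_r}X\ \leftrightarrow\ \partial_rZ,\qquad \nabla_{\partial_\theta}X\ \leftrightarrow\ \partial_\theta Z+i\psi'Z.\tag{3.2}$$

If $n\ge3$, $0<\theta<\pi$ and $w\perp\Pi$, they also give

$$\nabla_wX=\frac{\psi'Z_1+Z_2\cot\theta}{\psi}\,w.\tag{3.3}$$

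Formula (3.3) needs no differentiability of $Z$, since an invariant field is smooth along the orbits.

*Step 1. The lower bound in (2.7).* For $m\in\mathcal Z_n$, let $E_m$ be the invariant unit field with $Z=e^{-im\theta}$. It is smooth away from the origin. For $m\in\{-1,0,1\}$, the numerator in (3.3) equals $(\psi'-m)\cos m\theta$. So in every case

$$|\nabla_vE_m|\le\frac{|\psi'-m|}{\psi}\,|v-dr(v)\partial_r|.$$

Since $\psi'$ is not constant, $\Omega_m$ is finite. By (2.6) it is positive for $r>0$ and locally Lipschitz, with

$$|\Omega_m'|\le\omega\ \text{ a.e.},\qquad \Omega_m|\psi'-m|\le\omega\psi.$$

The two terms in $\nabla_v(\Omega_mE_m)=\Omega_m'\,dr(v)E_m+\Omega_m\nabla_vE_m$ are orthogonal. Hence $|\nabla(\Omega_mE_m)|\le\omega$ a.e.

The field $\Omega_mE_m$ extends continuously to the origin. Indeed, $E_1$ is the radial parallel extension of a vector at the origin, and $\Omega_m(0)=0$ for $m\ne1$. Thus $\Omega_mE_m$ is $\omega$-Lipschitz. On the ray it equals $\Omega_m\partial_r$, which proves the lower bound.

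*Step 2. Estimates on one and two circles.* Let $X$ be $\omega$-Lipschitz, let $x$ have radius $r>0$, and suppose that $a=\langle X(x),\partial_r\rangle>0$. Take the ray through $x$. Averaging over $O(n-1)$ preserves (2.1) and the number $a$, so we may assume that $X$ is invariant. Then $Z(r,0)=a$, and $Z(s,0)$ is real for every $s>0$.

Put $\lambda_s=\psi'(s)$ and $G_s=\omega(s)\psi(s)$. By (3.2), inequality (2.1) along circles and rays reads

$$|Z(s,\theta)-e^{-i\lambda_s\theta}Z(s,0)|\le G_s\theta\quad(\theta\ge0),\tag{3.4}$$

$$|Z(s,\theta)-Z(s',\theta)|\le\Big|\int_s^{s'}\omega\Big|.\tag{3.5}$$

Let $I=\{s>0:|\int_s^r\omega|\le a/4\}$. Then $Z(s,0)\ge3a/4$ for $s\in I$.

Take $s,s'\in I$ with $\lambda_s\neq\lambda_{s'}$, and let $\theta=\pi/|\lambda_s-\lambda_{s'}|$. The two exponential factors in (3.4) are then opposite. Hence

$$\frac{3a}2\le Z(s,0)+Z(s',0)\le|Z(s,\theta)-Z(s',\theta)|+(G_s+G_{s'})\theta\le\frac a2+(G_s+G_{s'})\theta.$$

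It follows that

$$|\lambda_s-\lambda_{s'}|\le\frac{\pi(G_s+G_{s'})}{a}\qquad\text{for all }s,s'\in I.\tag{3.6}$$

We next claim that

$$\operatorname{dist}(\lambda_s,\mathcal Z_n)\le\frac{8G_s}{a}\qquad\text{for all }s\in I.\tag{3.7}$$

Use (3.4) with $\theta=2\pi$, together with $|1-e^{-2\pi i\lambda}|\ge4\operatorname{dist}(\lambda,\mathbb Z)$. This gives $\operatorname{dist}(\lambda_s,\mathbb Z)\le2\pi G_s/(3a)$, which proves (3.7) if $n=2$ or $|\lambda_s|\le3/2$.

Now let $n\ge3$ and $|\lambda_s|>3/2$. Take $\theta=\pi/|\lambda_s|<2\pi/3$. By (3.4),

$$|Z_1(s,\theta)|\ge\frac{3a}4-G_s\theta,\qquad|Z_2(s,\theta)|\le G_s\theta.$$

By (3.3), $|\lambda_sZ_1+Z_2\cot\theta|\le G_s$. Since $|\theta\cot\theta|\le5/4$ on $(0,2\pi/3)$, we obtain

$$\frac{3a}4|\lambda_s|\le\Big(1+\pi+\frac54\Big)G_s\le6G_s.$$

As $0\in\mathcal Z_n$, this completes the proof of (3.7).

*Step 3. The upper bound in (2.7).* For $s\in I$, consider the finite set

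$$A_s=\{m\in\mathcal Z_n:|\lambda_s-m|\le15G_s/a\}.$$

Given finitely many elements of $I$, let $s_0$ be one with the least value of $G$, and let $m\in\mathcal Z_n$ be nearest to $\lambda_{s_0}$. By (3.6) and (3.7), each of the given elements $s$ satisfies

$$|\lambda_s-m|\le(2\pi+8)G_s/a\le15G_s/a.$$

The finite sets $A_s$ thus have the finite intersection property, and so they have a common element $m$. For this $m$, the first term in (2.6) is at least $a/15$ when $s\in I$, and the second term exceeds $a/4$ when $s\notin I$. Therefore $a\le15\,\Omega_m(r)$.

*Step 4. The integral test.* A nonzero parallel field would be a multiple of $E_1$ for some ray, and (3.2) would force $\psi'\equiv1$. So there is no such field. Hence (E) and (E$^+$) are equivalent, and $F\le CN$.

Step 1 and (2.1) give $\Omega_m(r)N(\partial_r)\le1$ for all $m\in\mathcal Z_n$. Thus $\Omega$ is finite, and

$$F(\partial_r)\le C/\Omega(r).$$

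Like each $\Omega_m$, the function $\Omega$ satisfies $|\Omega(r)-\Omega(s)|\le|\int_s^r\omega|$, so it is continuous.

If $\int_1^\infty dr/\Omega<\infty$, a ray has finite $F$-length and $d_F$ is incomplete. If the integral diverges, $d_F$ is complete by (2.7) and Lemma 3.2. Theorem 2.1 concludes the proof. $\square$

Without symmetry, we replace the estimates on circles by a topological argument. It is modelled on the gradient-flow proof of Reeb's sphere theorem [13, §4].

**Lemma 3.3.** *Let $\Sigma\subset M$ be a compact connected hypersurface without boundary, with $\dim\Sigma\ge2$ and unit normal $\nu$. Let $\kappa,a>0$ satisfy $\delta=\kappa-1/a>0$. Suppose that $\langle\nabla_w\nu,w\rangle\ge\kappa|w|^2$ for all $w\in T\Sigma$, and that each point of $\Sigma$ is at intrinsic distance at least $\pi a$ from some other point. If a section $X$ of $TM|_\Sigma$ is $K$-Lipschitz along paths in $\Sigma$, with $K>0$, then*

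$$|X|\le28K/\delta\quad\text{on }\Sigma.$$

*Proof.* By mollification and a partition of unity, $X$ is a uniform limit of smooth sections with Lipschitz constants at most $K+o(1)$. So we may assume that $X$ is smooth. All balls and gradients below are intrinsic to $\Sigma$. Put

$$\mu=\kappa-\frac\delta2=\frac1a+\frac\delta2,\qquad R=\frac\pi\mu<\min\Big\{\pi a,\frac{2\pi}\delta\Big\}.$$

Suppose that $|X(x)|>28K/\delta$. On $B(x,4R)$ we then have $|X|>(28-8\pi)K/\delta>2K/\delta$. The unit field $V=X/|X|$ satisfies $|\nabla_wV|\le\frac\delta2|w|$ there.

Write $\varphi=\langle V,\nu\rangle=\cos\beta$ with $\beta\in[0,\pi]$, and let $W=V-\varphi\nu$. Both $W$ and $\nu-\varphi V$ have length $\sin\beta$. Since $V$ and $\nu$ are unit fields,

$$d\varphi(W)=\langle\nabla_WV,\nu-\varphi V\rangle+\langle W,\nabla_W\nu\rangle\ge\mu\sin^2\beta.$$

Consequently

$$|\operatorname{grad}\beta|\ge\mu\quad\text{wherever }0<\beta<\pi.\tag{3.8}$$

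The points where $\beta=0$ or $\beta=\pi$ are isolated. Indeed, they are zeros of $V\mp\nu$, and $|\nabla_w(V\mp\nu)|\ge\mu|w|$.

Let $O=B(x,3R)\setminus\{\beta=\pi\}$. Only finitely many points are removed and $\dim\Sigma\ge2$, so $O$ is connected and dense in $B(x,3R)$.

From $y\in O$, follow the flow of $\operatorname{grad}\varphi$. By (3.8), the flow line has length at most $\beta(y)/\mu\le R$. It stays in a compact subset of $B(x,4R)$ and converges to a critical point $p(y)$ of $\varphi$. Since $\beta$ does not increase along the line, (3.8) gives $\beta(p(y))=0$.

The map $y\mapsto p(y)$ is locally constant. To see this, choose $\varepsilon$ so small that $p(y)$ is the only zero of $\beta$ in $B(p(y),2\varepsilon)$. At some finite time, the line from $y$ lies in the open set

$$\{z\in B(p(y),\varepsilon):\beta(z)<\mu\varepsilon\}.$$

The lines from nearby points lie in it at the same time. Their remaining lengths are less than $\varepsilon$, so they also converge to $p(y)$.

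Since $O$ is connected, $p(y)$ is a single point $p$. By density,

$$B(x,3R)\subseteq\overline B(p,R)\subseteq\overline B(x,2R).$$

The ball $B(x,3R)$ is therefore both open and closed, and so it equals $\Sigma$. Every point of $\Sigma$ is then within distance $R<\pi a$ of $p$, contrary to the hypothesis. $\square$

**Proof of Theorem 2.3.** (i) Under the curvature hypothesis, the Hessian comparison theorem [10, Theorem A] gives

$$\operatorname{Hess}r\ge\frac{\psi'(r)}{\psi(r)}\,(g-dr\otimes dr).$$

Integrating along radial geodesics shows that the induced metric on $\Sigma_s=\{r=s\}$ is at least $\psi(s)^2g_{\mathbb S^{n-1}}$ in polar coordinates. Opposite points of $\Sigma_s$ are thus at intrinsic distance at least $\pi\psi(s)$.

By convexity $\psi'\ge1$. Whenever $\psi'(s)>1$, Lemma 3.3 applies with $\kappa=\psi'(s)/\psi(s)$, $a=\psi(s)$ and $K=\omega(s)$. Every $\omega$-Lipschitz field therefore satisfies

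$$|X|\le28\,\frac{\omega(s)\psi(s)}{\psi'(s)-1}\quad\text{on }\Sigma_s.$$

Applying (2.1) along radial geodesics and taking the infimum over $s$ gives

$$|X|\le28\,\Omega_1(r)<\infty\quad\text{on }M.\tag{3.9}$$

There is no nonzero parallel field, since its large multiples would violate (3.9). If $\int_1^\infty dr/\Omega_1=\infty$, then Lemma 3.2 and Theorem 2.1 give (E$^+$). The particular case follows by taking $\psi=\sinh$, because $\omega_*(r)\le\coth(1/2)\,\omega(r)$ for $r\ge1$.

(ii) Sufficiency follows from (i), and (E$^+$) implies (E). It remains to show that (E) fails when $\int_1^\infty dr/\omega_*<\infty$. Define

$$\phi(r)=0\quad(r\le1),\qquad\phi(r)=\min\Big\{\omega_*(r),\int_1^r\omega\Big\}\quad(r\ge1).$$

Then $|\phi'|\le\omega$ a.e. and $\phi\le\coth(1/2)\,\omega$. The curvature bounds and Hessian comparison give $0\le\operatorname{Hess}r\le(b\coth b)\,g$ on $\{r\ge1\}$. Hence

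$$c\,\phi(r)\nabla r\in\mathcal F\qquad\text{for }c=\big(b\coth b\,\coth(1/2)\big)^{-1}.$$

For $r\ge2$ we have $\omega_*(r)\le\omega_*(1)+\int_1^r\omega\le C\int_1^r\omega$ with some $C\ge1$, and so $\omega_*\le C\phi$. Proposition 2.1 now yields

$$F(\nabla r)\le\frac{C}{c\,\omega_*(r)}\qquad(r\ge2).$$

Every geodesic ray from $x_0$ thus has finite $F$-length. So $d_F$ is incomplete, and (E) fails by Theorem 2.1. $\square$
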